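# A derivative-free projection method with fractional memory for constrained monotone equations: rate exponents governed by the sector angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a zero in a closed convex set $\mathcal X$. Let $\theta\in[0,\pi/2]$ be such that the numerical ranges of its Jacobians lie in the sector $|\arg\lambda|\le\theta$. The value $\theta=\pi/2$ is always admissible. We propose a deterministic derivative-free projection method that uses $L$ but not $\theta$. Its best residual after $N$ evaluations is $O(N^{-(1-\theta/\pi)})$, up to logarithmic factors. Under an error bound with constant $c$ on a ball, it converges linearly and needs $O((L/c)^{\pi/(2\pi-2\theta)})$ evaluations per digit, up to factors logarithmic in $L/c$. The exponent doubles if the error bound holds only at feasible points. These exponents equal the best known ones when $\theta=\pi/2$, and improve on the known exponents for monotone mappings whenever $\theta<\pi/2$. For $0<\theta<\pi/2$ we prove that they are optimal among deterministic methods in high dimension.

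**Keywords:** monotone constrained equations, derivative-free method, sectorial mapping, error bound, convergence rate.

## 1 Introduction

We study the problem
$$F(x^*)=0,\qquad x^*\in\mathcal X,\tag{1}$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone. Only values of $F$ and projections onto $\mathcal X$ are available. Write $\mathcal X^*$ for the solution set, $d(x)=\operatorname{dist}(x,\mathcal X^*)$, and $D=d(x_0)$ for the initial distance.

Most derivative-free methods for (1) combine a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [2]. Sun and Tian [1] unified many of them in one class. For $L$-Lipschitz $F$ they proved global convergence. Under a local error bound $c\,d(x)\le\|F(x)\|$ and a bound on the directions, they also proved $d(x_k)=O(1/\sqrt k)$.

More is known today. Hyperplane projection methods converge without Lipschitz continuity [4]. For Lipschitz mappings they reach a residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations and converge linearly under an error bound; see [3] and, for $\mathcal X=\mathbb R^n$, [5]. Without constraints, anchoring gives $O(\varepsilon^{-1})$ [6, 7]. Restarted anchoring needs $O(L/c)$ steps per digit under an error bound; see [6, 8] for results of this type.

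Faster rates have required more structure:

- a gradient mapping [10];
- a known splitting into a gradient and a remainder [11];
- a saddle function with weak coupling [12];
- a Lipschitz Jacobian, with bounds that depend on the dimension [9].

For linear systems, the rate is governed by the shape of the spectrum [13], and this carries over locally to smooth mappings [14]. The following question is therefore natural: *does the rate for nonlinear, nonsmooth equations improve gradually as $F$ moves from a general monotone mapping towards a gradient?*

We show that it does. The distance from being a gradient is measured by the sector angle $\theta$ of Definition 2.1. It equals $0$ for gradients and is at most $\pi/2$ for every monotone Lipschitz mapping. Put
$$\alpha=2-\frac{2\theta}{\pi}\in[1,2].\tag{2}$$
For $F$ monotone and $L$-Lipschitz on $\mathbb R^n$ and $\mathcal X^*\ne\emptyset$, Theorems 3.1 and 3.2 give the evaluation counts below. The last column omits a constant depending on $\theta$ and the squared logarithm of the quantity raised to a power.

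| Target and hypothesis | Known for monotone $F$ | This paper |
|---|---|---|
| residual $\varepsilon$ | $(LD/\varepsilon)^2$ | $(LD/\varepsilon)^{2/\alpha}$ |
| residual $\varepsilon$, $\mathcal X=\mathbb R^n$ | $LD/\varepsilon$ | $(LD/\varepsilon)^{1/\alpha}$ |
| distance $\varepsilon$, error bound on a ball (implied by the assumption of [1]) | $(L/c)\ln(2D/\varepsilon)$ | $(L/c)^{1/\alpha}\ln(2D/\varepsilon)$ |
| distance $\varepsilon$, error bound at feasible points of the ball | $(L/c)^2\ln(2D/\varepsilon)$ | $(L/c)^{2/\alpha}\ln(2D/\varepsilon)$ |

One algorithm attains all four bounds without knowing $\theta$, $c$ or $D$. At $\theta=\pi/2$ it only recovers the known exponents, and at $\theta=0$ the exponents are those of accelerated gradient methods. To our knowledge, the global bounds for nonlinear $F$ with $0<\theta<\pi/2$ are new. Theorem 4.1 shows that in this range no deterministic method has better dimension-free exponents.

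Several tools are borrowed. The outer step is the hybrid proximal extragradient step of [17]. The inner analysis uses frequency-domain inequalities [19, 20], in the spirit of the off-axis circle criterion [18]. The order $\alpha$ is the stability threshold for linear fractional differential equations [22]. The main new ingredient is an inequality for nonlinear sectorial mappings (Lemmas 3.1 and 3.2), which we prove by extension to a half-plane, a device familiar from [21].

Section 2 presents the method and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 New method

We write $P$ for the projection onto $\mathcal X$. As in [1], trial points may leave $\mathcal X$, so the hypotheses are imposed on all of $\mathbb R^n$.

**Assumption 2.1** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and $\mathcal X^*\ne\emptyset$.

**Definition 2.1** Let $\theta\in[0,\pi/2]$ and $\Sigma_\theta=\{te^{i\varphi}:t\ge0,\ |\varphi|\le\theta\}$. A Lipschitz mapping $G$ is *$\theta$-sectorial* if, for almost every $x$, the Jacobian $J=G'(x)$ satisfies $h^*Jh\in\Sigma_\theta$ for all $h\in\mathbb C^n$.

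Taking $h=u+iv$ with $u,v\in\mathbb R^n$, we obtain
$$\cos\theta\,\big|\langle Ju,v\rangle-\langle Jv,u\rangle\big|\le\sin\theta\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big).\tag{3}$$
This is a differential form of angle-boundedness; compare [15]. Since $\Sigma_\theta$ is a closed convex cone, the property is preserved by sums, by mollification, and by locally uniform limits with bounded Lipschitz constants.

**Example 2.1**

(i) Every monotone Lipschitz mapping is $\pi/2$-sectorial. A Lipschitz gradient of a convex function is $0$-sectorial.

(ii) Let $F(x)=A^\top\Phi(Ax)$, where $\Phi$ is $L_0$-Lipschitz and strongly monotone with modulus $\mu_0$. For smooth $\Phi$ we have $\operatorname{Re}h^*Jh\ge\mu_0\|Ah\|^2$ and $|h^*Jh|\le L_0\|Ah\|^2$, and the general case follows by mollifying $\Phi$. So we may take $\theta=\arccos(\mu_0/L_0)$, whatever the size, rank and conditioning of $A$. This covers under-determined systems and networks with asymmetric link costs. If $L_0=2\mu_0$, the residual rate in the constrained case improves from $N^{-1/2}$ to $N^{-2/3}$, up to logarithms.

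(iii) An $r$-cyclically monotone Lipschitz mapping with $r\ge3$ is $\pi/r$-sectorial (cf. [16]). Its Jacobians inherit the cycle inequality. Testing this on the points $\operatorname{Re}(e^{\pm2\pi ik/r}h)$ gives $\operatorname{Re}[(1-e^{\mp2\pi i/r})h^*Jh]\ge0$.

The method works with the two mappings
$$G_0=F,\qquad G_1=F+L(I-P).$$

**Lemma 2.1** Let Assumption 2.1 hold and let $F$ be $\theta$-sectorial.

(i) $G_0$ and $G_1$ are monotone, $2L$-Lipschitz and $\theta$-sectorial, and they vanish on $\mathcal X^*$.

(ii) If $\theta<\pi/2$, then each $G\in\{G_0,G_1\}$ satisfies, with $\Lambda=2L(1+\tan\theta)^2$,
$$\|G(x)-G(y)\|^2\le\Lambda\langle G(x)-G(y),x-y\rangle\qquad\text{for all }x,y.\tag{4}$$

(iii) For every $z\in\mathbb R^n$,
$$L\|z-Pz\|\le\sqrt{L\|G_1(z)\|\,d(z)},\qquad\|F(Pz)\|\le4\sqrt{L\|G_1(z)\|\,d(z)}.\tag{5}$$

**Proof** (i) The mapping $I-P$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,\mathcal X)$, and it vanishes on $\mathcal X$.

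(ii) By mollification we may assume that $G$ is smooth. Then $G(x)-G(y)=Ju$, where $u=x-y$ and $J$ is an average of Jacobians. This $J$ satisfies (3) and $\|J\|\le2L$. Monotonicity of $J$ and (3) give
$$2\langle Ju,v\rangle\le(1+\tan\theta)\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big).$$
Take $v=Ju/(2L(1+\tan\theta))$ and use $\langle Jv,v\rangle\le2L\|v\|^2$.

(iii) Let $x^*$ be the solution nearest to $z$. Then
$$\|G_1(z)\|\,d(z)\ge\langle G_1(z),z-x^*\rangle\ge L\langle z-Pz,z-x^*\rangle\ge L\|z-Pz\|^2,$$
which is the first inequality. The second follows from $\|F(Pz)\|\le\|G_1(z)\|+2L\|z-Pz\|$ and $\|G_1(z)\|\le2L\,d(z)$. ∎

A CG recursion with a constant parameter weights past values of $F$ geometrically. We use damped power-law weights instead. Given an order $a\in[1,2]$, a damping $\nu\in(0,1]$ and $\mu>0$, define
$$H(\zeta)=\sum_{j\ge1}h_j\zeta^j=\eta\,\zeta\Big[(1-e^{-2\nu}\zeta)^{-a}+(1-e^{-2\nu}\zeta)^{\frac12-a}\Big],\tag{6}$$
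where $\eta>0$ is fixed by $H(1)=1/\mu$. The weights $h_j$ are positive and are given by binomial series. The first term is a damped discrete fractional integral of order $a$ [23]. The second compensates for the discretization error. Given a mapping $G$ and a point $w$, set
$$z_0=w,\qquad z_k=w-\sum_{j=1}^kh_jG(z_{k-j}),\quad k\ge1.\tag{7}$$

The following search replaces the line search of [1].

**Algorithm 2.1: SEARCH$(G,w,\mu)$**

**Step 0.** Set $j=1$.

**Step 1.** Put $\nu=2^{-j}$ and $K_j=7j2^j$. For each $a\in\{1,1+\frac1j,\dots,2\}$, compute $z_{K_j}$ by (7).

**Step 2.** Starting from $w$, perform $K_j$ extragradient steps of size $\nu/\mu$ for the mapping $z\mapsto G(z)+\mu(z-w)$.

**Step 3.** If one of the final points $z$ from Steps 1 and 2 satisfies
$$\|G(z)+\mu(z-w)\|\le\frac{\mu^2}{20L}\|z-w\|,\tag{8}$$
return it. Otherwise increase $j$ by one and go to Step 1.

**Algorithm 2.2: Fractional memory projection method (FMPM)**

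**Step 0.** Choose $x_0\in\mathcal X$, and set $\mu_0=L$ and $k=0$.

**Step 1.** Compute $z_k'=\text{SEARCH}(G_0,x_k,\mu_k)$ and $w_k=P[x_k-G_0(z_k')/\mu_k]$.

**Step 2.** Compute $z_k''=\text{SEARCH}(G_1,w_k,\mu_k)$ and $x_{k+1}=P[w_k-G_1(z_k'')/\mu_k]$.

**Step 3.** Put $\ell_k=\|z_k'-x_k\|+\|z_k''-w_k\|$. If $k\ge1$ and $\ell_k\le\ell_{k-1}/2$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_k/2$. Increase $k$ by one and go to Step 1.

**Remark 2.1** In practice one stops when $\|F(x_k)\|$ is small. An evaluation of $G_0$ or $G_1$ costs one evaluation of $F$ and at most one projection. All evaluations are counted below, including those of unsuccessful runs. The recursion (7) stores the values computed during its current run, so it needs more memory than a CG method.

## 3 Convergence analysis

Throughout, $C,C_1,C_2,c_0,c_1$ and the constants in $O(\cdot)$ are absolute, while $C_\theta$ depends only on $\theta$. The values of $C$ and $C_\theta$ may change from line to line.

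We use the Fourier transform $\hat y(\omega)=\int y(t)e^{-i\omega t}dt$. For $0<\nu\le1$ put
$$p=\nu+i\omega,\qquad M(\omega)=\sqrt{\omega^2\sin^2\theta+\nu^2}+i\omega\cos\theta.$$
Then $|M|=|p|$ and $\operatorname{Re}M>0$. The letter $M$ also denotes the Fourier multiplier with this symbol, which maps real functions to real functions.

**Lemma 3.1** Let $\Phi$ be Lipschitz and $\theta$-sectorial, with $\Phi(0)=0$. Put $\Phi_t(y)=e^{\nu t}\Phi(e^{-\nu t}y)$. Then
$$\int_{\mathbb R}\langle\Phi_t(y(t)),(My)(t)\rangle\,dt\ge0\qquad\text{for all }y\in H^1(\mathbb R;\mathbb R^n).\tag{9}$$

**Proof** The mappings $\Phi_t$ have a common Lipschitz constant and vanish at $0$, so the integral is continuous in $y\in H^1$. We may therefore assume $\hat y\in C_c^\infty$. By mollifying $\Phi$ and subtracting its value at $0$, we may assume that $\Phi$ is smooth. We may also assume $\theta>0$, since the case $\theta=0$ follows by letting $\theta\downarrow0$.

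Define
$$q(\omega)=\frac{\nu\cos\theta+\sqrt{\omega^2\sin^2\theta+\nu^2}}{\sin\theta}\ge\nu .$$
For $s\ge0$, let $Y(\cdot,s)$ have Fourier transform $e^{-sq}\hat y$. Set
$$V=e^{-\nu t}Y,\qquad R=\sin\theta\,V_t+\cos\theta\,V_s,\qquad S=\sin\theta\,V_s-\cos\theta\,V_t .$$
On a Fourier mode of $V$, the derivatives $\partial_t$ and $\partial_s$ act as multiplication by $i\omega-\nu$ and $-q$. The definition of $q$ gives $\sin\theta\,(q^2-\omega^2-\nu^2)=2\nu q\cos\theta$. Hence
$$\partial_t(e^{2\nu t}R)+\partial_s(e^{2\nu t}S)=e^{2\nu t}\big[\sin\theta\,(V_{tt}+V_{ss})+2\nu R\big]=0.$$
Also $q\sin\theta+(i\omega-\nu)\cos\theta=M$, so $-e^{\nu t}S(t,0)=(My)(t)$.

Consider the planar vector field $e^{2\nu t}\big(\langle\Phi(V),R\rangle,\langle\Phi(V),S\rangle\big)$. With $J=\Phi'(V)$, its divergence is
$$e^{2\nu t}\Big[\sin\theta\big(\langle JV_t,V_t\rangle+\langle JV_s,V_s\rangle\big)+\cos\theta\big(\langle JV_t,V_s\rangle-\langle JV_s,V_t\rangle\big)\Big],$$
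which is nonnegative by (3). The field is bounded by a constant times $\|Y\|(\|Y\|+\|\nabla Y\|)$, so it decays rapidly in $t$ and exponentially in $s$. By the divergence theorem on the half-plane $s>0$, the outward flux through $s=0$ is nonnegative. This flux is the integral in (9). ∎

We next pass to sequences. Let $E$ be the space of sequences $v=(v_k)_{k\ge0}$ in $\mathbb R^n$ with
$$\|v\|_E^2=\sum_ke^{2\nu k}\|v_k\|^2<\infty.$$
We put $v_k=0$ for $k<0$. For $|\omega|\le\pi$, write $\zeta=e^{\nu-i\omega}$ and $\hat v(\omega)=\sum_kv_k\zeta^k$. The function $(e^\lambda-1)/\lambda$ has no zero in the rectangle $|\operatorname{Re}\lambda|\le1$, $|\operatorname{Im}\lambda|\le\pi$. Therefore
$$|1-\zeta|^2=|p|^2(1+O(|p|)),\qquad|1-\zeta|^2\ge c_1|p|^2.\tag{10}$$

**Lemma 3.2** There is a function $m(\omega)=M(\omega)+O(|p|^2)$ on $[-\pi,\pi]$ with the following property. If $\Phi$ is as in Lemma 3.1, $y\in E$ and $v_k=\Phi(y_k)$, then
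$$\operatorname{Re}\int_{-\pi}^{\pi}m\,\hat v^*\hat y\,d\omega\ge0.\tag{11}$$

**Proof** Let $x\in L^2(\mathbb R;\mathbb R^n)$ and $g=(1+M)^{-1}x$. Then $g\in H^1$ and $x-g=Mg$. Each $\Phi_t$ is monotone, so Lemma 3.1 gives
$$\int\langle\Phi_t(x),M(1+M)^{-1}x\rangle\,dt\ge\int\langle\Phi_t(g),Mg\rangle\,dt\ge0.$$

Choose $x(t)=e^{\nu t}y_k$ on $[k,k+1)$. Then $\Phi_t(x(t))=e^{\nu t}v_k$ on the same interval. The Fourier transforms of these two functions are $\hat y$ and $\hat v$, extended periodically and multiplied by $(\zeta-1)/(\nu-i\omega)$. Plancherel's theorem yields (11) with
$$m(\omega)=\sum_{j\in\mathbb Z}\frac{|1-\zeta|^2}{\nu^2+(\omega+2\pi j)^2}\cdot\frac{M(\omega+2\pi j)}{1+M(\omega+2\pi j)}.$$
By (10), the term $j=0$ equals $M+O(|p|^2)$. Since $|M/(1+M)|\le1$, the other terms sum to $O(|p|^2)$. ∎

The next lemma is the source of the acceleration.

**Lemma 3.3** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $G$ be $\theta$-sectorial and satisfy (4) for some $\Lambda>0$. Let $z^*$ be the unique solution of $G(z)+\mu(z-w)=0$. If
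$$1\le a\le2-2\theta/\pi,\qquad0<\nu\le1,\qquad\nu^a\Lambda\le c_0\mu,$$
then the sequence (7) satisfies
$$\|z_k-z^*\|\le C\nu^{-5}e^{-\nu k}\|w-z^*\|\qquad\text{for all }k.\tag{12}$$

**Proof** By enlarging $\theta$ we may assume $a=2-2\theta/\pi$. From (6) and $1-e^{-\nu/2}\ge(1-e^{-2\nu})/4$ we get
$$\eta\le4\nu^a/\mu\le4c_0/\Lambda,\qquad H(e^\nu)\le H(e^{3\nu/2})\le C/\mu.\tag{13}$$
In particular, convolution with $h$ has norm at most $C/\mu$ on $E$.

*Step 1: a frequency inequality.* We claim that, if $c_0$ is small enough,
$$W(\omega):=\operatorname{Re}(mH(\zeta))+|1-\zeta|^2\Big(\operatorname{Re}H(\zeta)+\frac1\Lambda\Big)\ge\frac{c_1\nu^2}{2\Lambda}\qquad(|\omega|\le\pi).\tag{14}$$
By symmetry let $\omega\ge0$. Write $p=|p|e^{i\psi}$ and $M=|p|e^{i\varphi}$, with $\psi,\varphi\in[0,\pi/2)$. Then
$$\sin\varphi=\cos\theta\sin\psi=\sin\big((a-1)\tfrac\pi2\big)\sin\psi.$$
The ratio $\sin((a-1)\psi)/\sin\psi$ is nondecreasing on $(0,\pi/2]$, because $t\cot t$ is decreasing. Hence $(a-1)\psi\le\varphi\le\psi$, and $\chi=a\psi-\varphi$ lies in $[0,\psi]$.

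Since $e^{-2\nu}\zeta=e^{-p}$, formula (6) gives
$$H(\zeta)=\eta p^{-a}\big(1+p^{1/2}+O(|p|)\big),$$
uniformly in $a\in[1,2]$. Therefore
$$\operatorname{Re}(MH(\zeta))=\eta|p|^{1-a}\Big(\cos\chi+|p|^{1/2}\cos(\chi-\tfrac\psi2)+O(|p|)\Big).$$
Here $\cos\chi\ge0$ and $|\chi-\psi/2|\le\pi/4$. Both $|m-M|\,|H|$ and $|1-\zeta|^2|H|$ are $O(\eta|p|^{2-a})$. Using (10), we obtain
$$W\ge\eta|p|^{1-a}\Big(\tfrac12|p|^{1/2}-C_1|p|\Big)+\frac{c_1|p|^2}{\Lambda}.$$
The first term is nonnegative when $|p|\le(2C_1)^{-2}$, and is at least $-C_2\eta|p|^2$ otherwise. By (13), the claim (14) holds when $c_0\le c_1/(8C_2)$.

*Step 2: an a priori bound.* Put $\Phi(y)=G(z^*+y)-G(z^*)$. For $\tau\in[0,1]$ and a sequence $f$, the recursion
$$y=f-h*v,\qquad v_k=\tau\Phi(y_k),\tag{15}$$
has a unique solution, because $h_0=0$. Suppose that $f$ and $y$ both belong to $E$.

The mapping $\tau\Phi$ is $\theta$-sectorial and satisfies (4). Apply (4) to the pairs $y_k,y_{k-1}$ and sum with weights $e^{2\nu k}$. This gives
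$$\int_{-\pi}^\pi|1-\zeta|^2\Big(\operatorname{Re}\hat v^*\hat y-\frac{\|\hat v\|^2}\Lambda\Big)d\omega\ge0.$$
Add (11) and substitute $\hat y=\hat f-H(\zeta)\hat v$. The result is
$$\int_{-\pi}^\pi W\|\hat v\|^2d\omega\le C\|v\|_E\|f\|_E.$$
By (14), $\|v\|_E\le C\Lambda\nu^{-2}\|f\|_E$. Since $\Lambda/\mu\le\nu^{-2}$, equation (15) yields
$$\|y\|_E\le\Gamma\|f\|_E,\qquad\Gamma=C\nu^{-4}.\tag{16}$$

*Step 3: $f\in E$ implies $y\in E$.* We use the homotopy argument of [19]. The implication holds for $\tau=0$. Suppose it holds for $\tau_0$, and let $\Pi_N$ denote truncation after index $N$. By causality and (16), the solution for $\tau_0$ satisfies $\|\Pi_Ny\|_E\le\Gamma\|\Pi_Nf\|_E$ for every sequence $f$.

The solution $y$ for the data $(\tau,f)$ is also the solution for the data $(\tau_0,\,f-(\tau-\tau_0)\,h*\Phi(y))$. As $\Phi$ is $\Lambda$-Lipschitz,
$$\|\Pi_Ny\|_E\le\Gamma\|f\|_E+|\tau-\tau_0|\,\Gamma\,(C\Lambda/\mu)\,\|\Pi_Ny\|_E.$$
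So the implication holds whenever $|\tau-\tau_0|$ is below a positive number independent of $\tau_0$. Finitely many such steps reach $\tau=1$.

*Step 4: conclusion.* Since $\sum_jh_j=1/\mu$ and $G(z^*)=\mu(w-z^*)$, the errors $y_k=z_k-z^*$ solve (15) with $\tau=1$ and
$$f_k=\mu(w-z^*)\sum_{j>k}h_j.$$
By (13), $\mu\sum_{j>k}h_j\le Ce^{-3\nu k/2}$. Hence $\|f\|_E\le C\nu^{-1/2}\|w-z^*\|$, and (16) gives (12). ∎

From now on Assumption 2.1 holds, $F$ is $\theta$-sectorial, $\alpha$ is given by (2), and $D>0$. For $\kappa\ge1$ put
$$Q(\kappa)=\kappa^{1/\alpha}\ln^2(2\kappa).$$

**Lemma 3.4** For $G\in\{G_0,G_1\}$ and $0<\mu\le L$, SEARCH$(G,w,\mu)$ stops after at most $C_\theta Q(L/\mu)$ evaluations.

**Proof** The mapping $T(z)=G(z)+\mu(z-w)$ is $3L$-Lipschitz and $\mu$-strongly monotone. Let $z^*$ be its zero. The test (8) holds as soon as
$$\|z-z^*\|\le\frac{\mu^2}{120L^2}\|w-z^*\|.\tag{17}$$
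Rounds $1,\dots,j$ cost $O(j^22^j)$ evaluations in total. It thus suffices to find a successful round with $2^j\le C_\theta(L/\mu)^{1/\alpha}$.

Let $\theta<\pi/2$, and take $\Lambda$ from Lemma 2.1. Round $j$ tries an order $a\in[\alpha-1/j,\alpha]$, and for this order $\nu^a\le2\nu^\alpha$. So Lemma 3.3 applies once $2\nu^\alpha\Lambda\le c_0\mu$, and then $\mu/L\ge\nu^2$. The factor in (12) at $k=K_j$ is $C2^{5j}e^{-7j}$. Since $2^9<e^7$, it is at most $\nu^4/120$ when $j$ exceeds an absolute constant. This gives (17).

Let $\theta=\pi/2$, so that $\alpha=1$. Take $\nu\le\mu/(12L)$ and $t=\nu/\mu$. For the extragradient step $u'=u-tT(u)$, $u^+=u-tT(u')$, the standard estimate (cf. [24]) is
$$\|u^+-z^*\|^2\le\|u-z^*\|^2-2\nu\|u'-z^*\|^2-(1-9t^2L^2)\|u-u'\|^2\le(1-\nu)\|u-z^*\|^2.$$
After $K_j$ steps, the distance has decreased by the factor $e^{-7j/2}\le\nu^2\le\mu^2/(120L^2)$. This gives (17) again. ∎

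Let $\mathcal B$ be the closed ball of radius $3D$ about the solution nearest to $x_0$.

**Lemma 3.5** Let $(G,w,z,w^+)$ stand for $(G_0,x_k,z_k',w_k)$ or $(G_1,w_k,z_k'',x_{k+1})$. Then
$$\|G(z)\|\le2\mu_k\|z-w\|,\qquad\|w^+-w\|\le2\|z-w\|,\qquad\|w^+-Pz\|\le\frac{\mu_k\ell_k}{20L}.\tag{18}$$
For every $x^*\in\mathcal X^*$ we have $\|w^+-x^*\|\le\|w-x^*\|$ and
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac13\ell_k^2.\tag{19}$$
Moreover, $\ell_k\le2d(x_k)\le2D$, both $z$ and $Pz$ lie in $\mathcal B$, and
$$\|F(x_{k+1})\|\le10\sqrt{L\mu_k\ell_kD}.\tag{20}$$

**Proof** Put $r=G(z)/\mu_k+z-w$. By (8), $\|r\|\le\mu_k\|z-w\|/(20L)\le\|z-w\|/20$. Also $w^+=P[w-G(z)/\mu_k]=P[z-r]$. These facts give (18).

Next,
$$\|w-G(z)/\mu_k-x^*\|^2=\|w-x^*\|^2-\frac2{\mu_k}\langle G(z),z-x^*\rangle+\|r\|^2-\|z-w\|^2.$$
The inner product is nonnegative, so
$$\|w^+-x^*\|^2\le\|w-x^*\|^2-\tfrac{399}{400}\|z-w\|^2.$$
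Adding this inequality for the two half-steps gives (19). The bound on $\ell_k$ follows from (19), and it implies $z,Pz\in\mathcal B$.

Finally, (5) and (18) give
$$\|F(x_{k+1})\|\le4\sqrt{L\cdot2\mu_k\ell_k\cdot3D}+\mu_k\ell_k/20.$$
Since $\mu_k\ell_k\le2LD$, this implies (20). ∎

**Lemma 3.6** Let $0<\mu_*\le L$, $0<\delta\le1$ and $K\le\infty$. Suppose that $\mu_k\ge\mu_*/4$ for $k<K$, and that
$$\ell_k\ge\frac{\delta D\mu_*}{10\mu_k}\qquad\text{for }k<K-1.$$
Then $K$ is finite, and the first $K$ iterations cost at most $C_\theta Q(L/\mu_*)\ln(2/\delta)$ evaluations.

**Proof** The indices $k<K$ at which $\mu_k$ equals a given value $\mu$ are consecutive. If they include $k_1<k_2$, then Step 3 of Algorithm 2.2 gives $\ell_{k_2-1}\le2^{-(k_2-k_1)}\cdot2D$. Hence there are at most $1+\log_2(20\mu/(\delta\mu_*))$ such indices. By Lemma 3.4, each costs at most $C_\theta Q(L/\mu)$ evaluations.

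Now sum over the values $\mu=2^{-i}L\ge\mu_*/4$. Since $1/\alpha\ge1/2$, the total is at most
$$C_\theta Q(L/\mu_*)\sum_{j\ge0}2^{-j/2}\big(1+j+\ln(1/\delta)\big),$$
which proves the lemma. ∎

We can now state the first main result.

**Theorem 3.1** Let Assumption 2.1 hold and let $F$ be $\theta$-sectorial, $0\le\theta\le\pi/2$. Then the sequence $\{x_k\}$ generated by the FMPM converges to a solution $\bar x$ of (1). For $0<\varepsilon\le LD$, an iterate $x_k\in\mathcal X$ with $\|F(x_k)\|\le\varepsilon$ is reached within
$$C_\theta\Big(\frac{LD}\varepsilon\Big)^{\pi/(\pi-\theta)}\ln^2\frac{2LD}\varepsilon$$
evaluations. If $\mathcal X=\mathbb R^n$, the exponent can be replaced by $\pi/(2\pi-2\theta)$.

**Proof** By (19), $\{x_k\}$ is bounded and $\ell_k\to0$. By (20), $F(x_k)\to0$, so every cluster point solves (1). Applying (19) with a cluster point as $x^*$ shows that the whole sequence converges.

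Let $K$ be the first index with $\|F(x_K)\|\le\varepsilon$, and put $\mu_*=\varepsilon^2/(200LD^2)$. For $k<K-1$, inequality (20) gives $\ell_k>2D\mu_*/\mu_k$. As $\ell_k\le2D$, this forces $\mu_k>\mu_*$. Hence $\mu_k\ge\mu_*/2$ for all $k<K$. Lemma 3.6 with $\delta=1$ gives the bound, because $2/\alpha=\pi/(\pi-\theta)$.

If $\mathcal X=\mathbb R^n$, then $G_1=F$, and (18) gives $\|F(x_{k+1})\|\le3\mu_k\ell_k$. The same argument then applies with $\mu_*=\varepsilon/(6D)$. ∎

We turn to the rate under an error bound.

**Assumption 3.1** There is $c>0$ such that $c\,d(x)\le\|F(x)\|$ holds

(a) for all $x\in\mathcal B$, or

(b) for all $x\in\mathcal X\cap\mathcal B$.

**Remark 3.1** The hypothesis of [1] is an error bound on a ball around each solution. It implies (a) for some $c>0$. Indeed, it makes $\mathcal X^*$ both open and closed in the convex set $F^{-1}(0)$, so the two sets coincide. Compactness of $\mathcal B$ then gives a single constant. If the local bounds are required only at points of $\mathcal X$, compactness gives (b).

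**Theorem 3.2** Let Assumptions 2.1 and 3.1 hold and let $F$ be $\theta$-sectorial, $0\le\theta\le\pi/2$. Put $\kappa=L/c$ in case (a) and $\kappa=(L/c)^2$ in case (b). For $0<\varepsilon\le D$, after at most
$$C_\theta\,\kappa^{\pi/(2\pi-2\theta)}\,\ln^2(2\kappa)\,\ln\frac{2D}\varepsilon$$
evaluations, all further iterates of the FMPM satisfy $d(x_k)\le\varepsilon$ and $\|x_k-\bar x\|\le2\varepsilon$.

**Proof** The error bound at $x_0$ shows that $c\le L$. In case (a), put $G=G_0$ and $c_*=c$. In case (b), put $G=G_1$ and $c_*=c^2/(25L)$. In both cases
$$c_*d(z)\le\|G(z)\|\qquad\text{for all }z\in\mathcal B.\tag{21}$$
In case (b) this follows from (5), since $Pz\in\mathcal X\cap\mathcal B$ and
$$d(z)\le\|z-Pz\|+\frac{\|F(Pz)\|}c\le\frac5c\sqrt{L\|G_1(z)\|\,d(z)}.$$

Put $\mu_*=c_*/40$, and consider the half-step of iteration $k$ that uses $G$. By (18) and (21), its trial point satisfies $d(z)\le\mu_k\ell_k/(20\mu_*)$. The triangle inequality and (18) then give
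$$d(x_k)\le\Big(2+\frac{\mu_k}{20\mu_*}\Big)\ell_k.\tag{22}$$

Suppose that $\mu_k\le\mu_*$. Then
$$d(x_{k+1})\le d(w^+)\le d(z)+\ell_k/20\le\ell_k/10.$$
Hence $\ell_{k+1}\le2d(x_{k+1})\le\ell_k/5$, and Step 3 sets $\mu_{k+2}=\mu_{k+1}$. So the parameter is halved at most once more after it first drops to $\mu_*$ or below. Consequently $\mu_k\ge\mu_*/4$ for all $k$.

Let $K$ be the first index with $d(x_K)\le\varepsilon$. For $k<K$, inequality (22) gives $\ell_k\ge\varepsilon\mu_*/(10\mu_k)$. Lemma 3.6 with $\delta=\varepsilon/D$ yields the stated count. By (19), $d(x_k)$ is nonincreasing and $\|x_k-\bar x\|\le2d(x_k)$, which completes the proof. ∎

## 4 Optimality of the rates

In this section we show that the exponents above cannot be lowered. A deterministic method starts at $0$ and knows $\mathcal X$ and all the parameters. It chooses each evaluation point, feasible or not, from the previous answers.

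The proof combines the resisting oracle technique [10, 26] with the shifted Grünwald matrix [25]. For affine mappings without constraints, the resulting exponent is the one predicted by potential theory [13, 14].

**Theorem 4.1** Let $0<\theta<\pi/2$, $0<\mu\le1$, $D>0$ and $K\ge1$. In every sufficiently large dimension, and for every deterministic method making $K$ evaluations, there are two instances of (1):

(a) one with $\mathcal X$ the whole space and $\|F(x)\|\ge\mu\,d(x)$ everywhere;

(b) one with $\mathcal X$ a half-space and $\|F(x)\|\ge\sqrt\mu\,\sin\theta\,d(x)$ on $\mathcal X$.

In both, $F$ is $6$-Lipschitz and $\theta$-sectorial, $d(0)=D$, and the output $x$ satisfies
$$d(x)\ge\tfrac12D\exp(-3K\mu^{1/\alpha}).$$

**Proof** Write $(1-\zeta)^\alpha=\sum_{k\ge0}g_k\zeta^k$, and put $g_k=0$ for $k<0$. Let $A$ be the Toeplitz operator on $\ell^2$ with entries $A_{ij}=-g_{j-i+1}$, $i,j\ge1$. At $\zeta=e^{i\omega}$ with $0<\omega<2\pi$, its symbol is
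$$-\frac{(1-\zeta)^\alpha}\zeta=\Big(2\sin\frac\omega2\Big)^\alpha e^{i\theta(\pi-\omega)/\pi}\in\Sigma_\theta.$$
Hence $A$ and its $N\times N$ sections $A_N$ have norm at most $4$ and numerical range in $\Sigma_\theta$. If a vector is supported on the first $k-1$ coordinates, its image is supported on the first $k$.

Let $q\in(0,1)$ solve $(1-q)^\alpha=\mu q$. Then $1-q\le\mu^{1/\alpha}$. Also $(1-q)^2\le q$, so $q\ge1/3$. Therefore $\ln(1/q)\le3\mu^{1/\alpha}$.

The vector $v=(q,q^2,\dots)$ satisfies $(A+\mu I)v=e_1$. Let $u=(A_N+\mu I)^{-1}e_1$, padded with zeros, and let $v^N$ be $v$ truncated after $N$ coordinates. The vector $(A+\mu I)(u-v)$ is orthogonal to $u-v^N$, so
$$\mu\|u-v\|^2\le\langle(A+\mu I)(u-v),v^N-v\rangle\le5\|u-v\|\,\|v-v^N\|.$$
Fix $N>K$ so large that $\|u-v\|\le q^K\|v\|/4$. Then
$$\|(u_i)_{i>K}\|\ge\tfrac34q^K\|v\|\ge\tfrac12q^K\|u\|.\tag{23}$$

*The instances.* Let $n\ge N+K+1$ and $b=D/\|u\|$, and let $U$ be an $n\times N$ matrix with orthonormal columns. For (a), take
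$$F_U(x)=U(A_NU^\top x-be_1)+\mu x.$$
This mapping is $5$-Lipschitz, $\theta$-sectorial and $\mu$-strongly monotone. Its zero is $x^*=bUu$.

For (b), take $\mathcal X=\{(x,t)\in\mathbb R^{n+1}:t\ge0\}$ and
$$\widetilde F_U(x,t)=\big(F_U(x),\ t+\sqrt\mu\,\sin\theta\,\|x-x^*\|\big).$$
This mapping is $6$-Lipschitz and its only zero is $(x^*,0)$. Its last component gives the error bound on $\mathcal X$.

To see that $\widetilde F_U$ is $\theta$-sectorial, let $h=(h_1,h_2)\in\mathbb C^n\times\mathbb C$. The number $h^*Jh$ is a sum of three terms:

- $h_1^*UA_NU^\top h_1$, which lies in $\Sigma_\theta$;
- $\varrho=\mu\|h_1\|^2+|h_2|^2$;
- a cross term of modulus at most $\sqrt\mu\,\sin\theta\,\|h_1\||h_2|\le\varrho\sin\theta$.

The last two terms also sum to an element of $\Sigma_\theta$.

*The choice of $U$.* Let $x^1,\dots,x^K$ be the $\mathbb R^n$-components of the queries, and let $x^{K+1}$ be that of the output. When $x^k$ is presented, choose column $k$ of $U$ orthogonal to $x^1,\dots,x^k$ and to the earlier columns. Choose the remaining columns orthogonal to all of these vectors.

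Then $U^\top x^k$ is supported on the first $k-1$ coordinates. Both $F_U(x^k)$ and
$$\|x^k-x^*\|^2=\|x^k\|^2-2b\langle U^\top x^k,u\rangle+D^2$$
depend only on the first $k$ columns, so all answers are consistent with the final $U$. Finally, (23) gives
$$\|x^{K+1}-x^*\|\ge b\,\|(u_i)_{i>K}\|\ge\tfrac12q^KD.$$
The bound on $\ln(1/q)$ completes the proof. ∎

**Remark 4.1** Multiply the instances by $L/6$, and let $\varepsilon<D/2$. To guarantee $d(x)\le\varepsilon$ in all dimensions, a deterministic method needs at least
$$\frac13\Big(\frac L{6c}\Big)^{1/\alpha}\ln\frac D{2\varepsilon}\qquad\text{and}\qquad\frac13\Big(\frac{L\sin\theta}{6c}\Big)^{2/\alpha}\ln\frac D{2\varepsilon}$$
evaluations under Assumption 3.1(a) with $c\le L/6$ and Assumption 3.1(b) with $c\le L\sin\theta/6$, respectively.

With the choice $\mu=K^{-\alpha}$, a feasible output has residual at least $e^{-3}LDK^{-\alpha}/12$ in instance (a), and at least $e^{-3}\sin\theta\,LDK^{-\alpha/2}/12$ in instance (b). Thus, for $0<\theta<\pi/2$, all four bounds of Theorems 3.1 and 3.2 are sharp up to the squared logarithm and a constant depending on $\theta$.

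## 5 Conclusion

For monotone Lipschitz equations on $\mathbb R^n$ with a feasible solution, we have replaced the $O(1/\sqrt k)$ estimate of [1] by bounds whose exponents are determined by the sector angle $\theta$. They improve on the known exponents for monotone mappings whenever $\theta<\pi/2$. For $0<\theta<\pi/2$ they are optimal among deterministic methods in high dimension.

The results are theoretical, and no numerical experiments are reported. We do not claim that the LASSO reformulation used in [1] has a favorable angle. Removing the logarithmic factors and reducing the storage of the recursion (7) remain open.
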